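# Mean-Square Wireless Control Over State-Dependent Fading Channels With Slow Mobile Agents: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Industrial Internet of Things systems, a mobile agent system (MAS) shadows the links of a wireless control system (WCS), so the route of the agents affects the stability of the plants. If a given Lyapunov function must decrease in every slot, route design is known to be a minimum-mean cycle problem. This paper asks in which environments that requirement can be replaced by an exact test for mean-square stability. We give a complete answer for open-loop routes, fixed controllers, rational success probabilities in $(0,1)$, and agents that move once every $\tau\ge2$ slots. Call an environment branching if two equally long closed walks from one reachable MAS state produce different sequences of success probabilities. Without branching, feasibility and an optimal route are computable in time polynomial in the transition graph, $\tau$ and the plant data. In every fixed branching environment, however weak the shadowing and however large $\tau$, feasibility is undecidable for plants of one fixed, large dimension, and the shortest stabilizing period has no computable bound. When the safety constraints and the shadowed cells are the input, feasibility is undecidable for a single fixed plant in which every delivered packet at least halves the norm of the transition matrix.

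## 1 Introduction

### 1.1 Background and motivation

Vehicles on a factory floor obstruct the wireless links over which nearby plants are controlled. Wang, Li, Zhu, Chen and Guan [1] model this by a finite-field MAS whose state determines the success probability of each link for $\tau$ consecutive slots. They require a given quadratic function to decrease in expectation, up to a noise term, in every slot after a transient. This confines the MAS to a fixed set of states, and an optimal route repeats a simple minimum-mean cycle in that set.

The requirement is sufficient for bounded second moments, but not necessary: a plant may recover from one position while the agents occupy the next. One may therefore ask for a version of the design in [1] that is exact for mean-square stability.

The model gives reasons to expect one. For parked agents, mean-square stability is an eigenvalue test. Moving agents cannot select the mode of a plant; they only bias a coin, perhaps slightly, and then hold the bias for many slots. This leads to the question of the paper: *for which transition graphs, channels and time-scale ratios can one decide whether a stabilizing route exists?*

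### 1.2 Related work

Slotwise Lyapunov requirements were used for channel access in [2]. Controlled state-dependent fading with a common time step was studied in [3, 4], and two time steps were introduced in [1]. For jump systems with transition probabilities varying in a polytope, deciding robust mean-square stability is NP-hard [5]. Stabilizing policies for modes driven by a Markov decision process are studied in [6].

When the modes of a deterministic switched system are chosen directly, stabilizability is undecidable, by reduction from the existence of a zero matrix product [7, 8]. That mechanism is unavailable here. With probabilities in $(0,1)$, a second moment that vanishes along one route vanishes along all routes.

Probabilistic automata give undecidability for boundedness of matrix products [9] and for unobservable Markov decision processes [10]. The closest results show that exact threshold problems remain undecidable for ergodic unobservable processes [11] and for fixed positive stochastic matrices [12]. These reductions design a separate matrix for each action. Here the actions are prescribed by the environment. Their second-moment matrices are $\tau$-th powers of prescribed points on a segment joining two Kronecker squares, and their order is restricted by a prescribed graph. We know of no earlier undecidability result under these restrictions.

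Three classical ideas are used below: von Neumann's extraction of a fair coin from two biased ones [13], Turakainen's embedding of a signed automaton in a small perturbation of a memoryless one [14], and the encoding of Diophantine equations by matrix products [15].

### 1.3 Contributions

All results concern open-loop routes, fixed controllers, $\tau\ge2$, and rational success probabilities in $(0,1)$.

- We classify all environments. Without branching, a minimum-mean cycle algorithm solves the exact problem (Theorem 1). In each branching environment, feasibility is equivalent to the halting problem (Theorem 2), and stabilizing periods have no computable bound (Corollary 1). The numerical example of [1] is branching.
- We construct one plant, helped by every delivered packet, for which feasibility is undecidable when the environment is the input (Theorem 3). For this plant, the optimal cost cannot be approximated within any constant factor (Corollary 2).

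Section 2 formulates the problem. Section 3 reduces it to a search for closed walks and solves the non-branching case. Section 4 treats branching environments. Section 5 gives an example, and Section 6 concludes. Table 1 lists the notation.

**Table 1.** Notations.

| Notation | Definition |
|---|---|
| $\mathbb N$ | $\{0,1,2,\dots\}$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\operatorname{spr}(M)$ | Spectral radius of $M$ |
| $\mathbf 0,\ \mathbf 1$ | All-zero and all-one bit strings |
| $\Sigma^*$ | Finite words over the alphabet $\Sigma$ |
| $\#_a(\mathbf a)$ | Number of letters $a$ in the word $\mathbf a$ |

## 2 System model and problem formulation

### 2.1 Multiloop WCS

Loop $i\in\{1,\dots,q\}$ evolves in slots $l\in\mathbb N$ as

$$
x_i(l+1)=\begin{cases}A_{c,i}x_i(l)+\xi_i(l),&\lambda_i(l)=1,\\ A_{o,i}x_i(l)+\xi_i(l),&\lambda_i(l)=0,\end{cases}\tag{1}
$$

where $\lambda_i(l)=1$ indicates a delivery. A *plant* is a pair $(A_{o,i},A_{c,i})$ of rational matrices. The initial state is deterministic. The noise is i.i.d. with mean zero and covariance $\Xi_i\succ0$.

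### 2.2 Finite-field MAS

As in [1], the MAS and its safety constraints are represented by a finite graph $G=(\mathcal V,\mathcal E,w)$. Its vertices are the safe states reachable from the initial state $\alpha_0$, and its edges are the admissible transitions. The rational weight $w>0$ is the least joint cost of a transition. A *route* is an infinite walk $\alpha(0)=\alpha_0,\alpha(1),\dots$, chosen in advance.

Every finite digraph reachable from one vertex arises in this way. It suffices to take one agent with $\alpha(k+1)=\alpha(k)+u(k)$ modulo a prime $\kappa\ge|\mathcal V|$, and to admit at $\alpha$ the inputs $\alpha'-\alpha$ with $(\alpha,\alpha')\in\mathcal E$.

### 2.3 State-dependent fading channel model

One MAS step lasts $\tau$ slots, and

$$
\mathbb P\{\lambda_i(l)=1\}=\bar\lambda_i\big(\alpha(\lfloor l/\tau\rfloor)\big).\tag{2}
$$

Outcomes in different slots are independent of each other and of the noise. Different links may be dependent within a slot, so collisions are allowed. We call $(G,\alpha_0,\bar\lambda,\tau)$ the *environment*.

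**Assumption 1.** We have $\tau\ge2$, and every $\bar\lambda_i(\alpha)$ is a rational number in $(0,1)$.

### 2.4 Problem formulation

**Definition 1.** A route is *stabilizing* if $\sup_l\mathbb E\|x_i(l)\|^2<\infty$ for every $i$.

We study the problem

$$
P:\quad J^*=\inf_{\text{stabilizing routes}}\ \limsup_{K\to\infty}\frac1{\tau K}\sum_{k=0}^{K-1}w(\alpha(k),\alpha(k+1)),
$$

which is *feasible* if a stabilizing route exists.

The *channel word* of a walk lists the vectors $\bar\lambda=(\bar\lambda_1,\dots,\bar\lambda_q)$ at the initial vertices of its edges.

**Definition 2.** An environment is *branching* if some vertex has two closed walks of equal length with different channel words.

Branching can be tested in polynomial time. It holds exactly when a strongly connected component of the product graph $G\times G$ contains both a diagonal pair and a pair $(\alpha,\alpha')$ with $\bar\lambda(\alpha)\ne\bar\lambda(\alpha')$.

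## 3 Mean-square wireless control as a search for closed walks

Consider one loop and drop its index. Its stability depends only on the sequence $p(k)=\bar\lambda(\alpha(k))$, so we also speak of stabilizing sequences. Put $A_1=A_c$, $A_0=A_o$ and

$$
\Phi(t,s)=A_{\lambda(t-1)}\cdots A_{\lambda(s)},\qquad Z(s,t)=\mathbb E\|\Phi(t,s)\|^2.
$$

By independence, $Z(s,t)\le Z(s,r)Z(r,t)$ for $s\le r\le t$. The next lemma is a standard argument of Datko type [16].

**Lemma 1.** *A sequence is stabilizing if and only if there are $C>0$ and $\rho\in(0,1)$ such that $Z(s,t)\le C\rho^{t-s}$ for all $0\le s\le t$. In particular, adding or deleting finitely many initial steps does not affect stability.*

**Proof.** We have

$$
\mathbb E\|x(t)\|^2=\mathbb E\|\Phi(t,0)x(0)\|^2+\sum_{s=1}^t\mathbb E\operatorname{Tr}\big(\Phi(t,s)\,\Xi\,\Phi(t,s)^\top\big),
$$

which gives sufficiency. Conversely, stability and $\Xi\succ0$ give $\sum_{s=1}^tZ(s,t)\le C_0$ for all $t$. Hence, for $1\le s\le t$,

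$$
(t-s+1)Z(s,t)\le\sum_{r=s}^tZ(s,r)Z(r,t)\le C_0^2.
$$

Thus $Z(s,s+N)\le1/2$ for some $N$ and all $s\ge1$. Submultiplicativity gives the exponential bound and the last assertion. $\Box$

A closed walk is called stabilizing if a route that eventually repeats it is stabilizing. For a closed walk $\beta_0,\dots,\beta_{K-1},\beta_0$, define

$$
M_i=L_i(\bar\lambda_i(\beta_{K-1}))^\tau\cdots L_i(\bar\lambda_i(\beta_0))^\tau,\tag{3}
$$

where $L_i(p)=p\,A_{c,i}\otimes A_{c,i}+(1-p)\,A_{o,i}\otimes A_{o,i}$.

**Lemma 2.** *A closed walk is stabilizing if and only if $\operatorname{spr}(M_i)<1$ for all $i$. Problem $P$ is feasible if and only if such a closed walk exists.*

**Proof.** Over $n$ repetitions of the walk, $\mathbb E[\Phi\otimes\Phi]=M_i^n$. The number $\mathbb E\|\Phi\|^2$ is a sum of entries of this matrix, and it bounds the modulus of every entry. The first claim follows from Lemma 1.

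A stabilizing route visits some vertex infinitely often. By Lemma 1, two visits $k<k'$ can be chosen with $Z(\tau k,\tau k')<1$ for every loop. By submultiplicativity, the closed walk between them is stabilizing. $\Box$

Feasible instances can therefore be recognized by enumerating closed walks. Without branching, one cycle per component is enough.

**Algorithm 1: Optimal route in a non-branching environment**

1. Compute the strongly connected components of $G$ that contain a cycle.
2. In each, choose any simple cycle. Keep the component if $\operatorname{spr}(M_i)<1$ for all $i$.
3. If no component is kept, report infeasibility.
4. Otherwise, find a simple minimum-mean cycle $\mathcal C^*$ in the kept components [17]. Steer the MAS to $\mathcal C^*$ and repeat it.

**Theorem 1.** *In a non-branching environment, Algorithm 1 solves $P$ in time polynomial in the size of $G$, in $\tau$, and in the bit length of the data. If $P$ is feasible, then $J^*=\bar w(\mathcal C^*)/\tau$, where $\bar w$ denotes mean weight.*

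**Proof.** Fix a cycle $\mathcal C$ of length $K$ at a vertex $\beta$. Any finite walk from $\beta$ inside its component extends to a closed walk $\mathcal C'$, of length $K'$ say. Repeating $\mathcal C$ a total of $K'$ times and $\mathcal C'$ a total of $K$ times gives equally long closed walks, whose channel words must agree. So all infinite walks from $\beta$ inside the component have the same periodic channel word. Every other infinite walk in the component has a tail of that word, as one sees by prefixing a path from $\beta$.

Each route eventually stays in one component. By Lemmas 1 and 2, it is stabilizing exactly when that component is kept. A finite walk in a component decomposes into simple cycles and a simple path. Hence every stabilizing route costs at least $\bar w(\mathcal C^*)/\tau$, and Line 4 attains this value.

The matrices (3) have polynomial bit length. The test in Line 2 amounts to checking that $X-M_i^\top XM_i=I$ has a unique solution and that this solution is positive definite. All steps thus take polynomial time. $\Box$

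## 4 Infinite-horizon wireless control in branching environments

We construct a plant whose squared norm is multiplied, once per frame of slots, by a prescribed function of recent packet outcomes. The function reads letters from the route. Spelling a solution of a given Diophantine equation produces decay, and if the equation has no solution, no route produces decay.

### 4.1 Plants with a finite-memory gain

A *gain* of frame length $T$ is a function $h:\{0,1\}^T\times\{0,1\}^T\to\mathbb Q_{>0}$. Write $Y_j=(\lambda(j),\dots,\lambda(j+T-1))$ for the frame starting at slot $j$, and put

$$
S(j,n)=\mathbb E\prod_{i=0}^{n-1}h\big(Y_{j+iT},Y_{j+(i+1)T}\big).
$$

**Lemma 3.** *From a gain $h$ one can compute a plant of dimension $4T\cdot4^T$ such that*

$$
\|\Phi(t,s)\|^2=4\sum_{r\in\{0,1\}^{2T}}\ \sum_{\theta=0}^{T-1}\ \prod_{\substack{s-2T<j\le t-2T\\ j\equiv\theta\ (\mathrm{mod}\ T)}}h(Y_j,Y_{j+T}),\tag{4}
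$$

*where the $2T$ outcomes preceding slot $s$ are replaced by $r$. Moreover:*

1. *$\operatorname{spr}(A_c)^{2T}=h(\mathbf 1,\mathbf 1)$ and $\operatorname{spr}(A_o)^{2T}=h(\mathbf 0,\mathbf 0)$;*
2. *a sequence is stabilizing if and only if $S(j,n)$ decays exponentially in $n$, uniformly in $j\ge0$.*

**Proof.** By Lagrange's theorem, each $h(r)$ is a sum of four rational squares. Multiplication by the corresponding quaternion is a rational $4\times4$ matrix $R_r$ with $R_r^\top R_r=h(r)I$.

On $\mathbb R^{\mathbb Z_T}\otimes\mathbb R^{\{0,1\}^{2T}}\otimes\mathbb R^4$, define for $\lambda\in\{0,1\}$

$$
A_\lambda(e_k\otimes e_r\otimes v)=e_{k+1}\otimes e_{r'}\otimes\begin{cases}R_{r'}v,&k=0,\\ v,&k\ne0,\end{cases}
\qquad r'=(r_2,\dots,r_{2T},\lambda).
$$

Thus $k$ is a clock, and $r$ stores the last $2T$ outcomes. Summing the squared norms of the images of all basis vectors gives (4).

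Taking constant outcomes in (4) gives the first assertion. In each product, at most two factors involve $r$, and they lie between positive constants. The expectation of the remaining product has the form $S(j,n)$ with $|n-(t-s)/T|\le3$. Every $S(j,n)$ occurs in this way, for $s=j$ and $t=j+(n+1)T$. The second assertion now follows from Lemma 1. $\Box$

The plant is time-invariant, so its state space contains all $T$ phases of the clock. A stabilizing route must produce decay in every phase, including those not synchronized with the agents.

### 4.2 Encoding matrix products in packet outcomes

Let $\Sigma$ be a finite alphabet, and add two markers to form $\Gamma=\Sigma\cup\{\triangleright,\triangleleft\}$. A *series* of dimension $d\ge1$ is a function on $\Sigma^*$ of the form

$$
F(a_1\cdots a_k)=b^\top N_{a_1}\cdots N_{a_k}c,\qquad b,c\in\mathbb Q^d,\quad N_a\in\mathbb Q^{d\times d}.
$$

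A *code* consists of a rational $p^+<1$ and rational words $v_a\in(0,p^+]^\ell$, $a\in\Gamma$, such that:

- all words begin with the same entry $p^*$;
- no word is constant;
- the words of distinct letters are not cyclic shifts of each other.

Given a multiple $m$ of $\ell$, the *segment* of $a$ is $v_a$ repeated $m/\ell$ times. An infinite sequence of letters *spells* the probability sequence obtained by concatenating their segments.

**Lemma 4.** *Let $\tau\ge2$. From a code and a series $F$ one can compute a multiple $m$ of $\ell$, depending only on the code and $d$, and a gain $h$ with $T=m\tau$, such that the plant of Lemma 3 has the following properties.*

(i) *$\operatorname{spr}(A_c)<1<\operatorname{spr}(A_o)$.*

(ii) *If $F\ge0$ on $\Sigma^*$, then no sequence with values in $(0,p^+]$ is stabilizing.*

(iii) *If a sequence of letters contains no subword $\triangleright\mathbf a\triangleleft$ of consecutive letters with $\mathbf a\in\Sigma^*$ and $F(\mathbf a)<0$, then the sequence it spells is not stabilizing.*

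(iv) *If $F(\mathbf a)<0$, then the sequence spelled by $(\triangleright\mathbf a\triangleleft)^\infty$ is stabilizing.*

**Proof.** *Step 1: estimators and coins.* Divide a frame $y\in\{0,1\}^T$ into $m$ blocks of $\tau$ bits. Let $y_k'$ and $y_k''$ be the first and last bits of block $k$. They belong to different slots because $\tau\ge2$. Put $\chi_k=y_k'-y_k''$.

Call the frame $Y_j$ *aligned* if $\tau$ divides $j$. Then $y_k'$ and $y_k''$ are independent with a common success probability $p_k$. Hence $\chi_k$ is symmetric, and $\mathbb E\chi_k^2=2p_k(1-p_k)$.

Let $f$ be a polynomial of degree at most two in each $p_k$. Define $\hat f(y)$ by replacing, in each monomial, $p_k$ by $y_k'$ and $p_k^2$ by $y_k'y_k''$. On an aligned frame, $\mathbb E\hat f=f(p)$.

*Step 2: definition of the gain.* Since no code word is constant,

$$
\mu=\min_{a\in\Gamma}\sum_{k\in\mathbb Z_\ell}(v_{a,k}-v_{a,k+1})^2>0.
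$$

Choose an integer $K$ with $(K-2)\mu-2\ell\ge1$, and put $\delta=1/(2K\ell)$. Reserve six disjoint zones of consecutive blocks in the frame:

- two reading zones of $2|\Gamma|\ell^2$ blocks each;
- two coin zones of $d$ blocks each;
- a phase zone of $(K+1)\ell$ blocks;
- a final zone of $\ell+1$ blocks.

Let $m$ be the least multiple of $\ell$ that accommodates them. Within each zone, number the blocks from $0$.

Cut each half $e\in\{1,2\}$ of a reading zone into consecutive pieces of $\ell$ blocks, indexed by $(a',k)\in\Gamma\times\mathbb Z_\ell$. Let $p^e_{a',k}\in\mathbb R^\ell$ be the vector of probabilities on a piece. Let $v_{a'}^{(k)}$ be the $k$-th cyclic shift of $v_{a'}$. For $a\in\Gamma$, define

$$
g_a=\prod_{e=1}^2\ \prod_{a'\ne a}\ \prod_{k\in\mathbb Z_\ell}\big\|p^e_{a',k}-v_{a'}^{(k)}\big\|^2.
$$

This polynomial is nonnegative and has degree at most two in each variable. If a half lies inside a segment, all its pieces equal one cyclic shift of that segment's code word. Therefore:

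- **(R1)** If one half lies inside a segment of $a'$, then $g_a=0$ for all $a\ne a'$.
- **(R2)** If the whole zone lies inside a segment of $a$, then $g_a>0$.

On a coin zone, put

$$
\eta=\prod_{k=0}^{d-1}\chi_k^2\in\{0,1\},\qquad \zeta=\eta\,(\chi_0,\dots,\chi_{d-1})^\top.
$$

Using one reading zone and one coin zone, define

$$
\phi=\zeta+\eta\,\hat g_\triangleright b,\qquad
\psi=\hat N\zeta+(1-\eta)\,\hat g_\triangleleft c,\qquad
\hat N=\sum_{a\in\Sigma}\hat g_aN_a.
$$

Let $h_1(y,z)=1+\varepsilon\,\phi(y)^\top\psi(z)$ be built from the first reading and coin zones. Build $h_2$ in the same way from the second ones. On the phase zone and the final zone, respectively, put

$$
h_3(y)=1-\delta\sum_{k=0}^{K\ell-1}\chi_k\chi_{k+\ell},
$$

$$
h_4(y)=1+\varepsilon\hat\Pi(y),\qquad \Pi=(p^+-p_\ell)\prod_{k=0}^{\ell-1}(p_k-p^*)^2.
$$

Choose a rational $\varepsilon>0$ such that all values of $h_1,h_2,h_4$ are within $\delta/4$ of $1$. Since $h_3\ge1/2$, the product

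$$
h(y,z)=h_1(y,z)\,h_2(y,z)\,h_3(y)\,h_4(y)
$$

is a gain. On constant frames all $\chi_k$ vanish, so $\phi=0$ and $h_1=h_2=h_3=1$. Also $\hat\Pi(\mathbf 1)<0<\hat\Pi(\mathbf 0)$. Lemma 3 now gives (i).

*Step 3: an exact expansion for aligned frames.* Let $\tau$ divide $j$, and call $Y_{j+iT}$ frame $i$. The four factors of $h$ use disjoint sets of slots, and $\mathbb Eh_3=1$. Hence

$$
S(j,n)=S_1S_2\prod_{i=0}^{n-1}\big(1+\varepsilon\Pi(i)\big).\tag{5}
$$

Here $S_1$ and $S_2$ are defined like $S(j,n)$ with $h_1$ and $h_2$ in place of $h$. An argument $i$ means evaluation at the probabilities of frame $i$.

We compute $S_1$; the computation of $S_2$ is identical. Put $\pi=\mathbb E\eta\in(0,1)$. Symmetry and independence of the coins give $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=\pi I$. Since $\eta\zeta=\zeta$ and $\eta(1-\eta)=0$,

$$
\psi\phi^\top=\hat N\zeta\zeta^\top+\hat g_\triangleright\hat N\zeta\,b^\top.
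$$

The coins are independent of the reading zone, so

$$
\mathbb E\phi=\pi g_\triangleright b,\qquad
\mathbb E\psi=(1-\pi)g_\triangleleft c,\qquad
\mathbb E\,\psi\phi^\top=\pi\sum_{a\in\Sigma}g_aN_a.\tag{6}
$$

Expand $\prod_{i=0}^{n-1}(1+\varepsilon\phi_i^\top\psi_{i+1})$, and split each term into maximal runs of consecutive nonconstant factors. A run covering frames $i_1<i_2$ equals

$$
\varepsilon^{i_2-i_1}\,\phi_{i_1}^\top\big(\psi_{i_1+1}\phi_{i_1+1}^\top\big)\cdots\big(\psi_{i_2-1}\phi_{i_2-1}^\top\big)\psi_{i_2}.
$$

By (6) and the independence of frames, its expectation is

$$
\omega(i_1,i_2)=C_{i_1,i_2}\,g_\triangleright(i_1)\,g_\triangleleft(i_2)\sum_{\mathbf a\in\Sigma^{i_2-i_1-1}}F(\mathbf a)\prod_{k=1}^{i_2-i_1-1}g_{a_k}(i_1+k),\tag{7}
$$

where $C_{i_1,i_2}=\varepsilon^{i_2-i_1}\pi(i_1)\cdots\pi(i_2-1)\,(1-\pi(i_2))>0$. Distinct maximal runs cover disjoint sets of frames. Therefore

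$$
S_1=\sum_{\mathcal I}\ \prod_{[i_1,i_2]\in\mathcal I}\omega(i_1,i_2),\tag{8}
$$

where $\mathcal I$ ranges over families of pairwise disjoint integer intervals $[i_1,i_2]\subseteq[0,n]$ with $i_1<i_2$. The empty family contributes $1$.

*Step 4: proof of (ii) and (iii).* Take $j=0$. In (ii), every $\omega$ is nonnegative by (7). In (iii), the frames coincide with the segments. By (R1), a word $\mathbf a$ contributes to (7) only if those frames spell $\triangleright\mathbf a\triangleleft$, so again every $\omega$ is nonnegative.

In both cases (8) gives $S_1,S_2\ge1$, and $\Pi\ge0$ because the probabilities are at most $p^+$. Thus $S(0,n)\ge1$ for all $n$ by (5). By Lemma 3, the sequence is not stabilizing.

*Step 5: proof of (iv) for aligned frames.* Let $L$ be the length of $\triangleright\mathbf a\triangleleft$. Any $\ell$ consecutive entries of the spelled sequence include $p^*$, so $\Pi(i)=0$ and $S(j,n)=S_1S_2$.

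Frames and segments have equal length. Each frame is therefore cut by at most one segment boundary, at the same position in every frame. In each reading zone, at least one half is uncut. As $i$ increases, that half passes through consecutive segments.

By (R1), $\omega(i_1,i_2)=0$ unless these segments spell $\triangleright\mathbf a\triangleleft$ from $i_1$ to $i_2$. Such intervals are pairwise disjoint. By periodicity they have a common weight $\omega$, and $\omega\le0$ by (7). Also $1+\omega>0$, since it is the expectation of a positive product over one such interval. By (8), each of $S_1,S_2$ has the form

$$
(1+\omega)^N\le1,\qquad N\ge n/L-2,
$$

where $N$ counts the complete occurrences.

At least one of the two reading zones is entirely uncut. For that zone, (R2) gives $\omega<0$. Hence $S(j,n)$ decays exponentially. The weights depend only on $j$ modulo $T$, so the decay is uniform over aligned $j$.

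*Step 6: proof of (iv) for the other frames.* Suppose that $\tau$ does not divide $j$, and consider a frame that starts during MAS step $k_0$. The first and last bits of its $k$-th block lie in steps $k_0+k$ and $k_0+k+1$. Thus $\Delta_k=\mathbb E\chi_k$ is the difference of two consecutive entries of the spelled sequence. With blocks numbered within the phase zone,

$$
\mathbb Eh_3=1-\delta\sum_{k=0}^{K\ell-1}\Delta_k\Delta_{k+\ell}.
$$

Split the sum into $K$ groups of $\ell$ consecutive terms. At most one $\Delta_k$ crosses a segment boundary, and it occurs in at most two groups. Each such group contributes at least $-\ell$. In every other group, $\Delta_{k+\ell}=\Delta_k$, so the contribution is at least $\mu$. By the choice of $K$, $\mathbb Eh_3\le1-\delta$.

Bounding the other three factors pointwise gives

$$
S(j,n)\le\big((1+\delta/4)^3(1-\delta)\big)^n\le e^{-n\delta/4}.
$$

Together with Step 5 and Lemma 3, this proves (iv). $\Box$

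### 4.3 Feasibility analysis

We use the Davis–Putnam–Robinson–Matiyasevich theorem [18] in the following form. There is a polynomial $D\in\mathbb Z[z_0,\dots,z_\nu]$ such that

$$
\mathcal H=\{e\in\mathbb N:\ D(e,z_1,\dots,z_\nu)=0\text{ for some }z_1,\dots,z_\nu\in\mathbb N\}
$$

is the halting set.

Any integer polynomial $f$ in the letter counts $\#_a(\mathbf a)$ is a series. To see this, work in the space of polynomials of degree at most a fixed bound on $\deg f$. Let $N_a$ be the substitution $z_a\mapsto z_a+1$, let $c=f$, and let $b^\top$ be evaluation at zero. The dimension depends only on $|\Sigma|$ and the degree bound.

**Theorem 2.** *Fix any branching environment satisfying Assumption 1. With the plants as input, feasibility of $P$ is many-one equivalent to the halting problem. This remains true when all plants but one are zero, and the remaining plant has a fixed dimension depending only on the environment and satisfies $\operatorname{spr}(A_c)<1<\operatorname{spr}(A_o)$.*

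**Proof.** By Lemma 2, the feasible instances are recursively enumerable. It remains to reduce $\mathcal H$ to feasibility.

Choose a vertex $\beta$ and two closed walks at $\beta$ of equal length $\ell_0$ whose channel words differ for some loop. Set the matrices of all other loops to zero, and consider only the probabilities of this loop. Put $p^*=\bar\lambda(\beta)$, $p^+=\max_\alpha\bar\lambda(\alpha)$ and $\Sigma=\{1,\dots,\nu\}$.

Concatenating $k$ of the two walks gives $2^k$ distinct channel words of length $\ell=k\ell_0$, all beginning with $p^*$. At most one is constant, and each has at most $\ell$ cyclic shifts. Once $2^k-1\ge|\Gamma|k\ell_0$, we can select a code among them. Every sequence spelled with this code is produced by an infinite walk from $\beta$.

Given $e\in\mathbb N$, apply Lemma 4 to

$$
F_e(\mathbf a)=D\big(e,\#_1(\mathbf a),\dots,\#_\nu(\mathbf a)\big)^2-1,
$$

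using the degree bound $2\deg D$. The dimension of the plant is independent of $e$, and (i) gives the stated spectral radii.

If $e\notin\mathcal H$, then $F_e\ge0$, and no route is stabilizing by (ii). If $e\in\mathcal H$, then $F_e(\mathbf a)=-1$ for some $\mathbf a$. Steer the MAS to $\beta$ and then spell $(\triangleright\mathbf a\triangleleft)^\infty$. This route is stabilizing by (iv) and Lemma 1. $\Box$

**Corollary 1.** *In any branching environment satisfying Assumption 1, no computable function of the plants bounds the length of a shortest stabilizing closed walk on all feasible instances. In particular, some feasible instances have no stabilizing simple cycle.*

**Proof.** Otherwise, testing all closed walks up to the bound by Lemma 2 would decide feasibility. For the last claim, consider the constant bound $|\mathcal V|$. $\Box$

### 4.4 Route design for a fixed plant

In practice the plant is often given, while the layout varies. One might also suspect that Theorem 2 depends on plants that are sometimes harmed by a delivery. The next result addresses both points.

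**Theorem 3.** *For every $\tau\ge2$ there are a plant with $\operatorname{spr}(A_c)<1<\operatorname{spr}(A_o)$ and two rational probabilities in $(0,1)$ such that:*

(i) *in any product of the matrices $A_o$ and $A_c$, replacing one factor $A_o$ by $A_c$ multiplies the Frobenius norm by at most $1/2$;*

(ii) *feasibility of $P$ for this plant is undecidable, the input being a one-agent environment that uses only these two probabilities.*

**Proof.** Let $\Sigma=\{0,\dots,\nu\}$ and

$$
F(\mathbf a)=D\big(\#_0(\mathbf a),\dots,\#_\nu(\mathbf a)\big)^2-1.
$$

Put $\ell=2|\Gamma|+1$. For $1\le k\le|\Gamma|$, give the $k$-th letter the word with $2/3$ in positions $0$ and $k$, and $1/3$ elsewhere. The pairs of cyclic gaps $\{k,\ell-k\}$ are distinct, so these words form a code with $p^*=p^+=2/3$. Let $m$, $T$ and $h$ be given by Lemma 4.

For $e\in\mathbb N$, take a directed cycle from $\alpha_0$ whose edges carry the letters $\triangleright,0,\dots,0,\triangleleft$, with $e$ zeros. At the initial vertex of the edge $\triangleleft$, attach loops carrying $1,\dots,\nu$. Replace every edge by a path of $m$ edges whose channel word is the segment of its letter. This is consistent because all segments begin with $p^*$. Call the resulting graph $G_e$.

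The words of $\Sigma^*$ that routes spell between $\triangleright$ and $\triangleleft$ are exactly $0^e\mathbf a$ with $\mathbf a\in\{1,\dots,\nu\}^*$, and each can be repeated forever. By Lemma 4(iii) and (iv), $G_e$ has a stabilizing route if and only if $e\in\mathcal H$.

We now modify the plant and the probabilities to obtain (i). Put $H=\max h/\min h$ and $\vartheta=1/(2H)$. Replace each $\tilde p\in\{1/3,2/3\}$ by

$$
p=\frac{\tilde p}{\tilde p+\vartheta^2(1-\tilde p)},\qquad\text{and put}\qquad\gamma(p)=1-p+\vartheta^2p.
$$

Then

$$
\vartheta^2p=\gamma(p)\,\tilde p,\qquad 1-p=\gamma(p)(1-\tilde p).\tag{9}
$$

All code words have the same entries up to order. Hence the product of $\gamma$ over the $T$ slots of a segment is a rational constant $\bar\gamma\in(\vartheta^{2T},1)$. Let $(A_o,A_c')$ be the plant of the gain $h/\bar\gamma$, and set $A_c=\vartheta A_c'$. By Lemma 3,

$$
\operatorname{spr}(A_c)^{2T}=\frac{\vartheta^{2T}h(\mathbf 1,\mathbf 1)}{\bar\gamma}<1<\frac{h(\mathbf 0,\mathbf 0)}{\bar\gamma}=\operatorname{spr}(A_o)^{2T}.
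$$

Changing one outcome affects at most two factors of each product in (4). Turning a loss into a delivery therefore multiplies $\|\Phi\|^2$ by at most $\vartheta^2H^2=1/4$. This proves (i).

Finally, compare $Z(s,t)$ along a route of $G_e$ before and after the modification. By (9), scaling $A_c'$ and changing the probabilities multiplies $Z(s,t)$ by the product of $\gamma$ over slots $s,\dots,t-1$. This product is within constant factors of $\bar\gamma^{(t-s)/T}$. By (4), dividing the gain by $\bar\gamma$ multiplies $Z(s,t)$ by $\bar\gamma^{-(t-s)/T}$, again within constant factors. By Lemma 1, the stabilizing routes are unchanged, which proves (ii). $\Box$

**Corollary 2.** *For the plant of Theorem 3 and any $C>1$, no algorithm approximates $J^*$ within a factor $C$ for all environments satisfying Assumption 1, even if a stabilizing route is supplied.*

**Proof.** Give the edges of $G_e$ weight $1$. Add a vertex, entered from $\alpha_0$ by an edge of weight $1$, whose only outgoing edge is a self-loop of integer weight $W>C^2$. Since $\operatorname{spr}(A_c)<1$, we can give it a rational probability $p<1$ with $\operatorname{spr}(L(p))<1$. Parking there is stabilizing. Hence $\tau J^*=1$ if $e\in\mathcal H$, and $\tau J^*=W$ otherwise. An approximation within a factor $C$ would distinguish these cases. $\Box$

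## 5 An illustrative example

Consider the factory of [1, Section 5], with two vehicles, three cells and $\tau=40$. The MAS evolves modulo $3$ as

$$
\alpha_1^+=\alpha_1+2\alpha_2+u_1,\qquad\alpha_2^+=\alpha_1+\alpha_2+u_2,
$$

subject to $\alpha_1\in\{0,1\}$ and $u\in\{1,2\}\times\{0,1\}$. It starts at $(1,0)$.

Put $\beta=(0,1)$ and $\beta'=(1,2)$. The input $(2,0)$ takes the initial state to $\beta$. The inputs $(1,0)$, $(2,1)$ and $(1,1)$ produce the edges $\beta\to\beta$, $\beta\to\beta'$ and $\beta'\to\beta$, respectively.

The first link has success probability $0.33$ at $\beta$ and $0.32$ at $\beta'$. The closed walks $\beta\beta\beta$ and $\beta\beta'\beta$ therefore have different channel words, and the environment is branching. By Theorem 2, no algorithm determines which plants this factory can stabilize.

For a concrete pair of instances, let $\Sigma=\{1,2\}$, $\ell=8$ and $p^+=0.38$, the largest success probability of the first link. Encode the $k$-th letter of $\Gamma$, for $k=1,\dots,4$, by $k$ excursions to $\beta'$ followed by $8-2k$ self-loops. Apply Lemma 4 to

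$$
F_M(\mathbf a)=\big(z_1^2-M(z_2+1)^2-1\big)^2-1,\qquad z_k=\#_k(\mathbf a),
$$

which is a series of dimension $15$.

For $M=64$, the equation $x^2-64y^2=1$ has no solution with $y\ge1$. No route, periodic or not, stabilizes the resulting plant.

For $M=61$, the plant has the same dimension, and

$$
1766319049^2-61\cdot226153980^2=1.
$$

It is stabilized by a periodic route that spells this solution with about $2\times10^9$ letters. We do not claim that this route is the shortest one.

## 6 Conclusion

For $\tau\ge2$ and rational success probabilities in $(0,1)$, we have determined the environments in which the existence of a mean-square stabilizing open-loop route is decidable. They are exactly the non-branching ones, where a minimum-mean cycle is optimal. In all others, every algorithmically checkable sufficient condition, including the Lyapunov requirement of [1], must reject some feasible instances.

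The constructed plants have very large dimension, and their stability margins can be very small. The results do not exclude exact tests for low-order or single-input plants, or approximation of decay rates. The case $\tau=1$ and routes that react to the plant states are also outside this classification.
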